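\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\per}{per}

\title{THE EXACT TEST AGAINST TREND IS HARD\\ WHEN BOTH RANKINGS ARE TIED}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

{\small \textsc{Abstract:}}\footnote{AMS classification 62G10, 68Q17, 68Q27}
\textsf{We consider Kendall's score for $n$ observations on an alphabet of $\ell$ digits, where several observations may be made at the same time. Computing the exact $P$-value of given data is \#P-complete under Turing reductions, both for the permutation test and for equiprobable sequences. Under the Exponential Time Hypothesis it cannot be done in time $f(\ell)n^{o(\ell)}$, so the exponent of the usual recursion has the right order. The same lower bounds hold for computing the permutation distribution of Spearman's coefficient with midranks.}

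\section{Introduction}\label{intro}

Let digits $y_1,\dots,y_n$ from the alphabet $0<1<\dots<\ell-1$ be observed at times $t_1,\dots,t_n$. The test of Kendall \cite{K} and Mann \cite{Ma} measures their trend by the score
\begin{equation}\label{S}
S(y)=\sum_{i<j}\sgn(t_j-t_i)\,\sgn(y_j-y_i).
\end{equation}
Both digits and times may be repeated. For instance, if $0,1$ are seen on the first day, $1$ on the second, and $0,2$ on the third, then $S=2$. The \emph{content} of $y$ is the vector $c(y)=(c_0,\dots,c_{\ell-1})$, where $c_v$ is the number of occurrences of the digit $v$.

We keep the times fixed and consider two null hypotheses.
\begin{itemize}
\item[(F)] The content is fixed at its observed value, and all sequences with this content are equally likely. This gives the permutation test, also known as the Jonckheere--Terpstra test.
\item[(E)] All $\ell^n$ sequences are equally likely.
\end{itemize}

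When only one ranking is tied, the case tabulated by Sillitto \cite{Si}, the distribution under (F) is given by MacMahon's product formula; see \cite{CJZ}. Model (E) with distinct times was studied by Lindqvist \cite{L}, and for the number of inversions by Janson \cite{J}. Lindqvist obtains a product formula for $\ell=2$ and a recursion over contents for general $\ell$. He remarks that the distribution quickly gets complicated as $\ell$ increases, and asks for a better way to the higher moments. These remarks are our starting point.

Two tied rankings were considered by Burr \cite{B}. The exact methods in use for such problems enumerate contingency tables or run through a network of partial margins \cite{MP,AMP,VT}; for recent algorithms see \cite{Fast}. Their worst-case cost grows exponentially with the number of categories, and approximations have been developed instead \cite{VMT}. On the other hand, several classical permutation distributions can be found in polynomial time \cite{PT}. Since $S$ takes at most $n^2$ values, one may hope that the same is true here.

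We show that \emph{with ties in both rankings, the exact test is as hard as the permanent}. Under a standard hypothesis we also show that \emph{the exponent of $n$ must grow linearly with $\ell$}. We know of no earlier hardness theorem for this test. The nearest results concern the number of contingency tables with given margins; see \cite{DKM} for margins in binary and \cite{Dich} for margins in unary. In our problem the total number of sequences is known in closed form, and the whole difficulty comes from the score.

The main obstacle is that the problem contains no graph, matrix or weights in which a hard instance could be written. Only the sizes of the ties are at our disposal. We choose these sizes to be sums of powers of a prime $p$ and count modulo $p$. The single score then separates into several scores, which can be used to impose constraints.

\section{The Main Results}\label{results}

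The $P$-value of the data $(t,y^*)$ is $\mathrm P\{S\ge S(y^*)\}$, or $\mathrm P\{|S|\ge |S(y^*)|\}$ for the two-sided test. To compute it is to count the sequences in this event. The $n$ observations are listed one by one and $\ell$ is written in unary. Thus ``polynomial time'' means polynomial in $n+\ell$, and no large numbers are hidden in the input. Only the order of the times matters.

\begin{theorem}\label{T1}
In each of the models {\rm(F)} and {\rm(E)}, computing the exact $P$-value of given data, one-sided or two-sided, is \#P-complete under polynomial-time Turing reductions.
\end{theorem}

The Exponential Time Hypothesis (ETH) says that, for some $\delta>0$, 3-SAT with $m$ variables cannot be solved in time $O(2^{\delta m})$. The letter $f$ always denotes a computable function.

\begin{theorem}\label{T2}
Each problem in Theorem \ref{T1} can be solved in time $(n+1)^{\ell}(n+\ell)^{O(1)}$. Each is \#W[1]-hard with parameter $\ell$, under parameterized Turing reductions. If ETH holds, none can be solved in time $f(\ell)\,n^{o(\ell)}$, for any $f$.
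\end{theorem}

\begin{theorem}\label{T3}
Computing the distribution under {\rm(F)} of Spearman's coefficient, formed with midranks, is \#P-hard, and \#W[1]-hard with parameter $\ell$, under the same kinds of reduction. If ETH holds, it cannot be done in time $f(\ell)\,n^{o(\ell)}$.
\end{theorem}

Theorem \ref{T3} concerns the whole distribution. For Spearman's coefficient we make no claim about the $P$-value of a single data set.

We use the following known results.
\begin{itemize}
\item Computing the permanent of a matrix of $0$'s and $1$'s is \#P-hard \cite{V}.
\item Counting the $k$-cliques of a graph with $h$ vertices is \#W[1]-hard with parameter $k$ \cite{FG}. If ETH holds, their existence cannot be decided in time $f(k)h^{o(k)}$ \cite{CHKX}.
\end{itemize}

Most of the work is done with the generating functions
\[
K(t,c;x)=\sum_{c(y)=c}x^{S(y)},\qquad U(t,\ell;x)=\sum_{c}K(t,c;x).
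\]
The upper bound is in Section \ref{rec}. Sections \ref{col} and \ref{pres} contain the tools, and Sections \ref{perm} and \ref{dep} give the lower bounds for $K$. These are transferred to $U$ in Section \ref{equi} and to $P$-values in Section \ref{data}. Theorem \ref{T3} is proved in Section \ref{spear}.

\section{The Recursion}\label{rec}

Suppose first that the times are distinct. Put $[k]=x^{k-1}+x^{k-3}+\dots+x^{1-k}$ and $[k]!=[1]\cdots[k]$, and write $U_{n,\ell}$ for $U$. MacMahon's formula gives
\[
K=\frac{[n]!}{[c_0]!\cdots[c_{\ell-1}]!},\qquad
U_{n,\ell}=\sum_{k=0}^n\frac{[n]!}{[k]!\,[n-k]!}\,U_{n-k,\ell-1},\qquad U_{n,1}=1 .
\]
Hence the distribution and its $k$th moment are found in time polynomial in $n+\ell+k$. With tied times, Theorem \ref{T1} makes even the problem of the moments \#P-hard (with $k$ in unary), because the first $n^2$ moments yield the distribution through a Vandermonde system.

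For general times we use a variant of the recursion in \cite{L}. Go through the times in increasing order. For each content $c$ of the digits assigned so far, store the generating function of their score. At a time with $r$ observations, choose successively how many of them get the digit $0$, the digit $1$, and so on, the last digit taking all that remain. Suppose that $m$ of them have received digits below $v$. The number $m$ is known from the sum of the entries of $c$. Giving the digit $v$ to $k$ more observations multiplies the generating function by
\[
\binom{r-m}{k}\,x^{\,k\left(\sum_{u<v}c_u-m-\sum_{u>v}c_u\right)}
\]
and increases $c_v$ by $k$. There are at most $(n+1)^\ell$ contents and at most $n\ell$ steps. This proves the upper bound in Theorem \ref{T2}.

\section{Colours}\label{col}

In a \emph{coloured problem}, each observation has one of the colours $0,\dots,C-1$. In model (F) a content $c^a$ is prescribed separately for each colour $a$. In model (E) all sequences are admissible. Let $S_{ab}=S_{ba}$ be the part of (\ref{S}) coming from pairs whose colours are $a$ and $b$. We ask for
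\begin{equation}\label{Z}
Z=\sum_{y\ \mathrm{admissible}}\ \prod_{a\le b}x_{ab}^{\,S_{ab}(y)},
\end{equation}
that is, for the joint frequencies of all the $S_{ab}$. Throughout the paper $C$ is bounded by an absolute constant, so $Z$ has polynomial size. By \emph{the oracle} we mean a subroutine for $K$ in model (F), and for $U$ in model (E).

\begin{lemma}\label{colours}
For fixed $C$, the function $Z$ can be computed in polynomial time with the oracle, all calls using the same $\ell$.
\end{lemma}

The proof counts the fixed points of a $p$-group. This is a classical device; for its use in hardness proofs see for instance \cite{FJ}.

\begin{proof}
Let there be $N\ge2$ observations. Take a prime $p>N^2$ and put $m_a=p^{4^a}$. Replace each observation of colour $a$ by $m_a$ uncoloured copies at the same time. In model (F) prescribe the content $\sum_a m_ac^a$.

Permuting cyclically the copies of any one observation changes neither score nor content. These permutations generate a $p$-group. Modulo $p$ we therefore need only count its fixed points. They are the sequences that are constant on each set of copies, so they correspond to sequences $y$ of $N$ digits. The score of such a fixed point is
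\begin{equation}\label{sep}
\sum_{a\le b}p^{\,4^a+4^b}\,S_{ab}(y).
\end{equation}
The exponents $4^a+4^b$ are distinct and $|S_{ab}|<p/2$, so (\ref{sep}) determines every $S_{ab}$. In model (F), uniqueness of expansions in base $p$ shows that the fixed point has content $\sum m_ac^a$ exactly when each colour $a$ has content $c^a$.

Thus one call gives all the coefficients of $Z$ modulo $p$. They lie between $0$ and $\ell^N$. Use the first $N\ell$ primes above $N^2$, which are polynomially bounded by Chebyshev's estimate, and apply the Chinese Remainder Theorem.
\end{proof}

\section{Prescribed Digits}\label{pres}

Consider a colour whose observations have distinct times, and number these observations in order of time. A \emph{track} is a sequence $(v_i)$ with one term for each of them, where $1\le v_i\le \ell-2$. A \emph{run} is a maximal stretch of equal consecutive terms.

We use tracks in two ways. The colour is \emph{pinned} to the track if only sequences with $y_i=v_i$ for all these $i$ are counted in (\ref{Z}). A \emph{sign statistic} along the track is a sum
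\[
T=\sum_i\lambda_i\,\sgn(y_i-v_i),
\]
with integers $\lambda_i\ge0$ written in unary.

\begin{lemma}\label{pin}
Take a coloured problem in either model, with a fixed number of colours, some of them pinned, and a fixed number of sign statistics. The joint frequencies of the $S_{ab}$ and the sign statistics can be computed with the oracle, using the same $\ell$,
\begin{itemize}
\item[\rm(a)] in polynomial time, if all the tracks are nondecreasing;
\item[\rm(b)] in time $f(\ell,E)$ times a polynomial, if every track has at most $E$ runs.
\end{itemize}
The degrees of the polynomials do not depend on $\ell$ or $E$.
\end{lemma}

\begin{proof}
We first replace a sign statistic $T$ on the colour $a$ by two new pinned colours $+$ and $-$. Put $\lambda_i$ observations of colour $+$ at distinct times just before the $i$th observation of colour $a$, and $\lambda_i$ of colour $-$ just after it. Pin all of them to $v_i$. Any other observation of colour $a$ sees these two groups on the same side, so their contributions to $S_{a+}-S_{a-}$ cancel. Hence
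\[
S_{a+}-S_{a-}=2T .
\]
The new tracks inherit the assumption in (a) or (b).

It remains to remove the pins, one colour at a time, and then to apply Lemma \ref{colours}. Let the colour $a$ have $k$ observations, pinned to $(v_i)$. We release them and add two unpinned colours $R,R'$.

\smallskip
(a) Choose times $\tau_0<\tau_0'<\tau_1<\tau_1'<\dots<\tau'_{\ell-1}$ so that the observations with $v_i=v$ lie strictly between $\tau_v$ and $\tau_v'$. Put one observation of colour $R$ at each $\tau_v$, and one of colour $R'$ at each $\tau'_v$. In model (F) give both colours the content $\mathbf 1=(1,\dots,1)$. Keep only the terms with $S_{RR}=S_{R'R'}=\binom{\ell}{2}$. This forces the digit $v$ on the new observations at $\tau_v$ and $\tau'_v$.

An observation of colour $a$ with $v_i=v$ and actual digit $y$ now contributes
\[
2\sum_{u<v}\sgn(y-u)+2\sum_{u>v}\sgn(u-y)
\]
to $S_{aR}+S_{aR'}$. This is at most $2(\ell-1)$, with equality exactly for $y=v$. So the condition $S_{aR}+S_{aR'}=2(\ell-1)k$ restores the pins.

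\smallskip
(b) A \emph{block} consists of $\ell+1$ observations of one colour, placed in a time interval free of other observations. We claim that the contents of several blocks can be prescribed, provided that each content has all its $\ell$ entries positive.

For compositions $\rho,\gamma$ of $\ell+1$, let $K_{\rho\gamma}(x)$ be the function $K$ for the content $\gamma$ and for times tied in successive groups of sizes $\rho_1,\rho_2,\dots$ The square matrix $(K_{\rho\gamma})$ is invertible over $\mathbb Q(x)$. To see this, let $u(\rho)=\sum_{i<j}\rho_i\rho_j$ be the number of untied pairs. Applying $\alpha\beta\le(\alpha^2+\beta^2)/2$ to each term of (\ref{S}) gives
\[
\deg K_{\rho\gamma}\le \tfrac12\bigl(u(\rho)+u(\gamma)\bigr).
\]
Equality means that times and digits can order every pair alike, ties included, which happens exactly when $\rho=\gamma$. Thus the diagonal term of the determinant has higher degree than every other term.

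Now give the $j$th block the tie pattern $\rho^j$. An observation outside a block interacts with it only through its content. Therefore
\[
Z_{\rho^1,\rho^2,\dots}=\sum_{b^1,b^2,\dots}V_{b^1,b^2,\dots}\prod_jK_{\rho^j\,\gamma(b^j)}(x_j).
\]
Here $b^j$ is the content of the $j$th block, $\gamma(b)$ is $b$ with its zeros deleted, and $x_j$ is the variable for pairs within the colour of that block. The function $V$ is (\ref{Z}) with the digits of each block fixed in one arrangement and the pairs inside a block omitted; it is zero if the block contents are inadmissible. It does not depend on the $\rho^j$.

By inverting a tensor product of the matrices $(K_{\rho\gamma})$, we obtain the sum of $V_{b^1,b^2,\dots}$ over all contents with given $\gamma(b^1),\gamma(b^2),\dots$ If each of these compositions has exactly $\ell$ parts, the sum has a single term. This proves the claim. The number of instances of $Z$ and the matrix to be inverted depend only on $\ell$ and on the number and colours of the blocks.

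Let $e_v$ be the content of the single digit $v$. Just before each run with $v_i=v$, put an $R$-block of content $\mathbf 1+e_{v-1}$ and an $R'$-block of content $\mathbf 1+e_{v+1}$. Just after the run put two more such blocks, with the contents interchanged. In model (F) the content of $R$, or of $R'$, is the sum over its blocks. For an observation of colour $a$ outside the run, these four blocks contribute $0$ to $S_{aR}-S_{aR'}$. For one inside the run, with digit $y$, they contribute
\[
2\sgn(y-v+1)-2\sgn(y-v-1).
\]
This is at most $4$, with equality exactly for $y=v$. So $S_{aR}-S_{aR'}=4k$ restores the pins. We have used at most $4E$ blocks, and hence at most $2^{4E\ell}$ instances of $Z$.
\end{proof}

We can now write a matrix into the problem. Let $W=(w_{ij})$ be an $N\times M$ matrix whose entries are $0$ or powers $z^{\lambda}$ of an indeterminate, with $\lambda\ge0$ in unary. For $c_1+\dots+c_M=N$ put
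\[
\Pi(W,c)=\bigl[X_1^{c_1}\cdots X_M^{c_M}\bigr]\ \prod_{i=1}^N\bigl(w_{i1}X_1+\dots+w_{iM}X_M\bigr).
\]
A sequence of columns $(j_1,\dots,j_N)$ is said to \emph{cover} the cells $(i,j_i)$.

\begin{lemma}\label{matrix}
Suppose that at most six given sequences cover all nonzero cells of $W$. Then $\Pi(W,c)$ can be computed with an oracle for $K$, using $\ell=2M+3$. The time is polynomial if the sequences are nondecreasing. It is $f(M,E)$ times a polynomial if each sequence has at most $E$ runs.
\end{lemma}

\begin{proof}
Take $N$ observations at the times $1,\dots,N$, and let the digit $2j$ occur $c_j$ times. We say that row $i$ selects the cell $(i,j)$ if $y_i=2j$. For all integers $y,v$,
\begin{equation}\label{ind}
\sgn(y-v)-\sgn(y-v-1)=\begin{cases}1,&y\in\{v,v+1\},\\0,&\text{otherwise.}\end{cases}
\end{equation}
Since no odd digits occur, (\ref{ind}) with $v=2j$ indicates the selection of column $j$.

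Assign each nonzero cell to one sequence covering it. Let $A$ be the number of rows that select a nonzero cell, and let $B$ be the sum of the exponents $\lambda$ in these cells. By (\ref{ind}), each of $A$ and $B$ is a sum of at most six differences of sign statistics. Lemma \ref{pin} gives their joint frequencies, and $\Pi(W,c)=\sum_{A(y)=N}z^{B(y)}$.
\end{proof}

\section{The Permanent}\label{perm}

Let $G=(g_{ij})$ be an $h\times h$ matrix of $0$'s and $1$'s. On the vertex set $\{0,1\}\times\{1,\dots,h\}^2$ draw the arcs
\begin{align*}
(0,i,j)&\to(0,i,j+1) &&\text{if } j<h,\\
(1,i,j)&\to(1,i+1,j) &&\text{if } i<h,\\
(0,i,j)&\to(1,i,j) &&\text{if } g_{ij}=1 .
\end{align*}
Call the vertices $(0,i,1)$ sources and the vertices $(1,h,j)$ sinks. There are exactly $g_{ij}$ paths from the $i$th source to the $j$th sink. Two paths with different sources and different sinks are disjoint. So $\per G$ counts the systems of $h$ disjoint paths from the sources to the sinks.

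Index the rows of $W$ by the vertices that are not sinks, and its columns by those that are not sources, both in lexicographic order. Put $w_{uu'}=1$ if $u=u'$ or $u\to u'$, and $w_{uu'}=0$ otherwise. The graph has no directed cycles. Hence a nonzero term of $\per W$ is a system of paths as above, with every unused vertex matched to itself. Thus
\[
\Pi(W,\mathbf 1)=\per W=\per G .
\]

The identity and the three kinds of arc are translations, so each preserves the lexicographic order. The nonzero cells of each kind are therefore covered by one nondecreasing sequence. By Lemma \ref{matrix}, \emph{computing $K$ is \#P-hard}.

\section{The Dependence on $\ell$}\label{dep}

To get by with few digits, we need products of linear forms in few variables. Modulo a prime, such products can imitate any polynomial with constant term $1$.

\begin{lemma}\label{linear}
Let $p>\Delta+1$ be a prime, let $r\le5$, and let $F\in\mathbb F_p[z_1,\dots,z_r]$ have constant term $1$. From the terms of $F$ of degree at most $\Delta$ one can find, in time $p^{O(1)}$, integers $0\le n_w<p$ such that
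\[
F\equiv\prod_{w\in(\mathbb F_p^*)^r}(1+w_1z_1+\dots+w_rz_r)^{n_w}
\]
modulo terms of total degree greater than $\Delta$.
\end{lemma}

\begin{proof}
Work modulo these terms. Since $\Delta<p$, the truncated logarithm is an isomorphism from the multiplicative group of polynomials with constant term $1$ to the additive group of those with constant term $0$. With multi-indices $1\le|\alpha|\le\Delta$, write $\log F=\sum\beta_\alpha z^\alpha$. We have
\[
\log(1+w_1z_1+\dots+w_rz_r)=\sum_\alpha\kappa_\alpha w^\alpha z^\alpha,\qquad
\kappa_\alpha=(-1)^{|\alpha|-1}\frac{(|\alpha|-1)!}{\alpha!}\ne0 .
\]
The functions $w\mapsto w^\alpha$ are distinct characters of $(\mathbb F_p^*)^r$, because $\Delta<p-1$. By orthogonality, the residues
\[
n_w=(p-1)^{-r}\sum_\alpha \beta_\alpha\kappa_\alpha^{-1}w^{-\alpha}
\]
satisfy $\kappa_\alpha\sum_wn_ww^\alpha=\beta_\alpha$ for every $\alpha$, as required.
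\end{proof}

Take a graph with vertices $1,\dots,h$, and let $2\le k\le h$. We test equality of vertices by comparing sums and sums of squares, an idea that goes back to Behrend; compare \cite{ALW}. In the $2k+1$ variables $T,X_1,Y_1,\dots,X_k,Y_k$ define
\begin{align*}
F_{ab}&=1+T\sum_{(u,u')}X_a^{u}\,Y_a^{u^2}X_b^{u'}\,Y_b^{u'^2}&&(1\le a<b\le k),\\
F_a&=1+T\sum_{u=1}^hX_a^{(k-1)(h-u)}\,Y_a^{(k-1)(h^2-u^2)}&&(1\le a\le k),
\end{align*}
where the first sum is over ordered pairs of adjacent vertices. These are $E=k(k+1)/2$ polynomials, each in at most five variables. Let $Q$ be the coefficient in their product of the monomial
\[
\mathfrak m=T^E\prod_{a=1}^kX_a^{(k-1)h}\,Y_a^{(k-1)h^2},
\]
and let $\Delta=E+k(k-1)(h+h^2)$ be the degree of $\mathfrak m$.

Then $Q$ is $k!$ times the number of $k$-cliques. Indeed, $T^E$ forces a nonconstant term from every factor. For a given $a$, the factor $F_a$ supplies a vertex $u_a$, and the other $k-1$ factors involving $X_a$ supply vertices $u_{a,b}$ $(b\neq a)$. The exponents of $X_a$ and $Y_a$ require
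\[
\sum_{b\ne a}u_{a,b}=(k-1)u_a,\qquad \sum_{b\ne a}u_{a,b}^2=(k-1)u_a^2 .
\]
Hence $\sum_{b}(u_{a,b}-u_a)^2=0$. So the contributing terms correspond exactly to the tuples $(u_1,\dots,u_k)$ of pairwise adjacent vertices.

Since $0\le Q\le h^k$, it suffices to find $Q$ modulo each of the first $k$ primes $p>\Delta+1$. These are of size $h^{O(1)}$. Replace each of the $E$ polynomials by the product in Lemma \ref{linear}. This leaves the coefficient of $\mathfrak m$ unchanged modulo $p$, and produces $N\le Ep^6$ linear factors. If $N<\Delta$, then $Q\equiv0$. Otherwise replace the constant $1$ in each linear factor by a new variable $X_0$, and ask for the coefficient of $X_0^{N-\Delta}\mathfrak m$.

Write the nonzero coefficients of the linear forms as $g^\lambda$, where $g$ is a primitive root and $0\le\lambda<p-1$. The required coefficient is then a value of some $\Pi(W,c)$ at $z=g$, with $M=2k+2$. List the rows coming from each of the $E$ polynomials consecutively. Within such a group the nonzero entries occupy the same columns, at most six in number. So six sequences with at most $E$ runs cover all nonzero cells.

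By Lemma \ref{matrix}, \emph{the $k$-cliques can be counted in time $f(k)h^{O(1)}$ with an oracle for $K$, using $\ell=4k+7$}. Hence computing $K$ is \#W[1]-hard. Every call has $n\le f(k)h^{O(1)}$. An algorithm for $K$ with time $f_1(\ell)n^{o(\ell)}$ would therefore count cliques in time $f_2(k)h^{o(k)}$, contrary to ETH.

\section{Equiprobable Sequences}\label{equi}

In model (E) the content is not fixed. We shall make all contents but one cancel.

\begin{lemma}\label{transfer}
The function $K$ on $\ell$ digits can be computed in polynomial time with an oracle for $U$ on $\ell+4$ digits.
\end{lemma}

\begin{proof}
Give the $n$ original observations the colour $0$. Use the digits $0,\dots,\ell+3$, and shift the desired content $c$ so that it is supported on $2,\dots,\ell+1$. Put $d_v=c_v+c_{v+1}$ for $1\le v\le\ell+1$. Then $\sum d_v=2n$.

For each pair $(v,k)$ with $0\le k<d_v$, add one observation of colour $1$, with digit denoted by $y_{vk}$, and one of colour $2$, pinned to $v$. Put them at distinct times later than all of colour $0$, in order of increasing $v$. Consider the sign statistics
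\[
A=\sum\sgn(y_{vk}-v),\quad A'=\sum\sgn(y_{vk}-v-1),\quad B=\sum k\,\sgn(y_{vk}-v).
\]
All the tracks are nondecreasing, so Lemma \ref{pin}(a) applies in model (E).

Keep the terms with $A-A'=2n$. By (\ref{ind}) this means $y_{vk}=v+\varepsilon_{vk}$ with $\varepsilon_{vk}\in\{0,1\}$. If colour $0$ has the content $b$, then
\[
A=\sum\varepsilon_{vk},\qquad B=\sum k\,\varepsilon_{vk},\qquad S_{01}-S_{02}=\sum\varepsilon_{vk}(b_v+b_{v+1}).
\]
Summing $(-1)^Ax^{S_{00}}z^{S_{01}-S_{02}-B}$ over the terms kept, we obtain
\begin{equation}\label{filter}
\sum_bK(t,b;x)\prod_{v=1}^{\ell+1}\ \prod_{k=0}^{d_v-1}\bigl(1-z^{\,b_v+b_{v+1}-k}\bigr).
\end{equation}
The product vanishes unless $b_v+b_{v+1}\ge d_v$ for all $v$. But
\[
\sum_{v=1}^{\ell+1}(b_v+b_{v+1})=2n-2b_0-b_1-b_{\ell+2}-2b_{\ell+3}.
\]
So in a surviving term all these inequalities are equalities, and $b_0=b_1=b_{\ell+2}=b_{\ell+3}=0$. Induction on $v$ gives $b=c$. Thus (\ref{filter}) equals $K(t,c;x)\prod_v\prod_{j=1}^{d_v}(1-z^j)$, and its constant term in $z$ is $K(t,c;x)$.
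\end{proof}

\section{Observed Data}\label{data}

A program for $P$-values returns a tail probability only at a score for which we can exhibit data. We therefore enlarge the sample so that data with all the necessary scores can be written down.

\begin{lemma}\label{observed}
The function $K$ on $\ell$ digits can be computed in polynomial time from $P$-values in model {\rm(F)} on $\ell+5$ digits. For $\ell\ge4$, the function $U$ can be computed in polynomial time from $P$-values in model {\rm(E)} on $\ell$ digits. Either one-sided or two-sided $P$-values suffice.
\end{lemma}

\begin{proof}
We may assume $n\ge2$. Put $L=\binom n2$. By the Chinese Remainder Theorem, it is enough to find the coefficient of $x^s$, $|s|\le L$, modulo any given prime $p>\max(10n^2,\ell)$, in time polynomial in $p$.

\smallskip
\emph{Model} (F). Add five later times with $p$ observations each, and five larger digits occurring $p$ times each. Let $K^*$ be the new generating function. As in Lemma \ref{colours}, modulo $p$ we count only the sequences that are constant at each new time. An old digit occurs fewer than $p$ times, so the new times receive the new digits in some order $\pi$. Hence
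\[
K^*(x)\equiv x^{5pn}\,K(x)\sum_{\pi}x^{\,p^2S(\pi)}\pmod p .
\]
Exactly $22$ permutations of five objects have five inversions, that is, $S(\pi)=0$. For $|s|,|s'|\le L$ we have $|s-s'|<p^2$ and $0<10pn+s+s'<p^2$. It follows that
\[
[x^{5pn+s}]K^*\equiv22\,[x^s]K,\qquad [x^{-5pn-s}]K^*\equiv0 \pmod p.
\]
Suppose that we have data with the scores $5pn+s$ and $5pn+s+1$. The difference of their tail counts, one-sided or two-sided, is then $22\,[x^s]K$ modulo $p$, and $22$ is invertible.

To construct the data, put the old digits at the old times in any fixed way. It remains to find, for each $|\sigma|\le n^2$, a $5\times5$ table of counts with all margins $p$ and score $\sigma$. Its rows are the new times and its columns the new digits. Reversing the columns changes the sign of the score, so let $\sigma\ge0$. Put $H=(p-1)/2$ and $e=\sigma+2\le H$. The table
\[
\begin{pmatrix}
H&0&1&0&H\\
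H-e&e&1&e&H-e\\
0&H&1&H&0\\
e&H-e&1&H-e&e\\
1&1&p-4&1&1
\end{pmatrix}
\]
has all margins $p$, and its score is $0$ by left--right symmetry.

Adding $\left(\begin{smallmatrix}1&-1\\-1&1\end{smallmatrix}\right)$ to a subtable $\left(\begin{smallmatrix}\alpha&\beta\\\gamma&\delta\end{smallmatrix}\right)$ in adjacent rows and adjacent columns preserves the margins. By (\ref{ind}) it does not change the interaction with any outside cell. It raises $\alpha\delta-\beta\gamma$, and hence the score, by $\alpha+\beta+\gamma+\delta$. Make this move in rows $1,2$ and columns $4,5$, and the inverse move in rows $3,4$ and columns $2,3$. No entry becomes negative, and the score is now $2H-(2H-e+2)=\sigma$.

\smallskip
\emph{Model} (E). Add $p$ observations at a new first time and $p$ at a new last time, and let $U^*$ be the new generating function. Modulo $p$ we may again assume that each new group is constant. If the two groups carry the same digit, their contributions cancel. If not, the score has absolute value at least $p^2-2pn-L>L$. Hence
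\[
[x^s]U^*\equiv\ell\,[x^s]U\pmod p\qquad(|s|\le L).
\]
Both $U$ and $U^*$ are unchanged by $x\mapsto 1/x$. For either kind of $P$-value it therefore suffices to exhibit data with each score $0\le s\le L+1$.

Give all the old observations the digit $0$. In each new group use $s$ twos and $p-s$ threes. The score is then $0$. If $s\ge1$, change one of the twos in the first group to a one. The score becomes $s$.
\end{proof}

The tail counts clearly belong to \#P. Lemmas \ref{transfer} and \ref{observed} reduce $K$ to each of the four $P$-value problems in polynomial time, adding at most five digits. Together with Sections \ref{perm} and \ref{dep}, this completes the proofs of Theorems \ref{T1} and \ref{T2}.

\section{Spearman's Coefficient}\label{spear}

The sum $\sum_j\sgn(t_i-t_j)$ is twice the centred midrank of $t_i$. Under (F), Spearman's coefficient is therefore a fixed multiple of the integer
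\[
D(y)=\sum_{i,j,k}\sgn(t_i-t_j)\,\sgn(y_i-y_k).
\]
(If one ranking is constant, then $D=0$ and there is nothing to compute.) We show that an oracle for the distribution of $D$ can take the place of $K$ in Sections \ref{perm} and \ref{dep}.

In a coloured problem, split $D$ according to the multiset of the colours of $i,j,k$. A sum of three powers of $4$ determines the multiset of its exponents. So the proof of Lemma \ref{colours}, with $p>2N^3$, gives the joint frequencies of these parts of $D$.

Let colour $0$ consist of observations at the times $1,\dots,N$, with the digit $2j$ occurring $c_j$ times for $1\le j\le M$. Write $y_i=2j_i$. Let $\varphi$ and $\psi$ be nondecreasing integer functions on $\{1,\dots,N\}$ and $\{1,\dots,M\}$, written in unary. Add two colours:
\begin{itemize}
\item colour $a$ has $\varphi(i+1)-\varphi(i)$ observations at the time $i+\frac12$ for each $i<N$, and uses only the digit $0$;
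\item colour $b$ has all its observations at the time $0$, and the digit $2j+1$ occurs in it $\psi(j+1)-\psi(j)$ times for each $j<M$.
\end{itemize}
The arrangements of colour $b$ merely multiply all frequencies by a known multinomial coefficient.

Consider the part $D_{0ab}$ belonging to the multiset $\{0,a,b\}$. The triples $(i,j,k)$ with colours $0,a,b$ in this order contribute $\sum_i(2\varphi(i)+\alpha)(2\psi(j_i)+\beta)$, with constants $\alpha,\beta$. Each of the other five orders contributes an amount determined by the times and contents. Hence
\[
D_{0ab}=4\sum_{i=1}^N\varphi(i)\,\psi(j_i)+\text{a known constant}.
\]
Any integer function in unary is a difference of two nondecreasing ones of polynomial size. Thus we can compute, in polynomial time and with $\ell=2M+1$, the joint frequencies of any fixed number of sums $\sum_i\varphi(i)\psi(j_i)$ with arbitrary integer functions $\varphi,\psi$ in unary.

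Now let $W$ be as in Lemma \ref{matrix}, and let $J_i$ be the set of at most six columns in which row $i$ is nonzero. Expanding in powers of $j_i$, we see that
\[
\sum_i\prod_{v\in J_i}(j_i-v)^2
\]
is a sum of thirteen statistics of the kind just described. It vanishes exactly when every row selects a nonzero cell. This gives $\Pi(W,c)$ in polynomial time when the entries are $0$ and $1$, which is all that Section \ref{perm} needs.

For general entries $w_{iv}=z^{\lambda_{iv}}$, let $\Lambda_i$ be the Lagrange polynomial with $\Lambda_i(v)=\lambda_{iv}$ for $v\in J_i$. Its degree is at most five, and $(M!)^2\Lambda_i$ has integer coefficients. So $(M!)^2\sum_i\Lambda_i(j_i)$ is a sum of six further statistics, from which we read off the exponent of $z$. The time is $f(M)$ times a polynomial, which is all that Section \ref{dep} needs. This proves Theorem \ref{T3}.

\medskip
All three theorems concern exact computation in the worst case, and they leave room for good approximations. Our constructions also use large groups of ties. We do not know whether the problem stays hard when every tie is a mere pair.

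\end{document}
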